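# A SHORT CONVERGENCE PROOF FOR ASYNCHRONOUS NESTED MATRIX MULTISPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Bai, Wang and Evans says that the asynchronous nested multisplitting iteration converges when the coefficient matrix is monotone, the outer splittings are regular and the inner splittings are weak regular. Any positive numbers of inner steps are allowed, provided that every processor is active infinitely often and the indices of the iterates it reads tend to infinity. We give a self-contained proof consisting of one componentwise inequality and one passage to the upper limit. The same argument gives their theorems for H-compatible splittings of H-matrices and for inner AOR iterations, with the original hypotheses and parameter ranges.

*Key words:* Linear systems, Asynchronous iteration, Two-stage multisplitting, Weighted maximum norm, Convergence.

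## 1. Introduction

Matrix multisplittings were introduced by O'Leary and White [2] for the parallel solution of

$$Ax=b,\qquad A\in\mathbb R^{n\times n}\ \text{nonsingular},\quad b\in\mathbb R^n. \tag{1.1}$$

Asynchronous versions were studied in [3, 4], inner iterations in [5, 6], and combinations of asynchrony with inner iterations in [7, 8]. The main result of Bai, Wang and Evans [1, Theorem 4.1] concerns such a combination, for a monotone matrix with regular outer and weak regular inner splittings. It requires no bound on the delays or on the numbers of inner steps.

The proof in [1] has two stages. It first computes the iteration matrix of a whole inner loop and estimates it through geometric sum identities, in the manner of [6]. It then divides time into epochs and runs an induction over them, using two lemmas from earlier papers on products of weighting matrices.

The general theory of asynchronous iterations offers other ways through the second stage, but leaves the first in place. Its standard theorems [9]–[12] concern updates that overwrite a component, so a method that averages old and new values must first be recast. Tsitsiklis [13] allows averaging, using an induction over shrinking bounds together with comparison sequences.

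In this note both stages are shortened. We estimate a single inner step, so the iteration matrix of the inner loop is never formed. We then observe that an outer step either leaves a component unchanged or brings its error below a fixed fraction of the largest error among the vectors used. The upper limit $c$ of the errors therefore satisfies $c\le\kappa c$ with $\kappa<1$. No epochs, matrix products, comparison sequences or quoted convergence theorems are needed. The complete proof of the main theorem is Lemma 1 and the few lines following Theorem 4.1. The other four theorems of [1] are also proved, under their original numbers.

The theorems belong to [1], and the individual tools have precedents. Weighted maximum norms in this subject go back to Chazan and Miranker [9], and our weight vector is the one used in [1, 6]. An inner step is regarded as a map of two vectors by Frommer and Szyld [7]. Looking back to the last update of a component is a standard device. Closest to our use of it is the work of Feyzmahdavian and Johansson [12, Lemma 3.2 and Section 4.4], who reduce the overwriting model to a scalar inequality with delays. The contribution here is the short direct argument for the nested, averaged iteration.

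We now fix the setting. A *multisplitting* of $A$ consists of splittings $A=M_i-N_i$ with $M_i$ nonsingular, and diagonal matrices $E_i\ge0$ with $\sum_iE_i=I$. Throughout, $i$ ranges over the processors $1,\dots,\alpha$. At step $p=0,1,2,\dots$ the processors in a nonempty set $J(p)$ are active, and an active processor $i$ reads the iterate with index $s_i(p)$. As in [1], the following are standing assumptions:

* (a) each $i$ belongs to $J(p)$ for infinitely many $p$;
* (b) $0\le s_i(p)\le p$ for all $i$ and $p$;
* (c) $s_i(p)\to\infty$ as $p\to\infty$, for each $i$.

The solution of (1.1) is denoted by $x^*$.

## 2. The Asynchronous Nested Multisplitting Methods

A *two-level multisplitting* is a multisplitting together with inner splittings $M_i=F_i-G_i$, where each $F_i$ is nonsingular. Thus

$$A=F_i-G_i-N_i. \tag{2.1}$$

Let $m_{i,p}$ be arbitrary positive integers. They may be chosen during the computation.

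**METHOD I.** Starting from $x^0\in\mathbb R^n$, put

$$x^{p+1}=\sum_{i\in J(p)}E_ix^{i,p}+\sum_{i\notin J(p)}E_ix^p. \tag{2.2}$$

Here an active processor $i$ obtains $x^{i,p}=y^{m_{i,p}}$ from the inner iteration

$$y^0=x^{s_i(p)},\qquad F_iy^{m+1}=G_iy^m+N_iy^0+b. \tag{2.3}$$

For the accelerated overrelaxation (AOR) variant, write $M_i=D_i-L_i-U_i$, where $D_i=\operatorname{diag}(M_i)$ is nonsingular, $L_i$ is strictly lower triangular and $U_i$ has zero diagonal.

**METHOD II.** Given $r\ge0$ and $\omega>0$, apply Method I with

$$F_i=\frac1\omega(D_i-rL_i),\qquad G_i=\frac1\omega\big[(1-\omega)D_i+(\omega-r)L_i+\omega U_i\big]. \tag{2.4}$$

We say that a method *converges* if $x^p\to x^*$ for every $x^0$, every choice of the positive integers $m_{i,p}$, and every schedule satisfying (a)–(c).

## 3. Concepts and Lemmas

Inequalities and absolute values are understood entrywise, and $\mathbf 1=(1,\dots,1)^T$. A matrix $C$ is *monotone* if it is nonsingular and $C^{-1}\ge0$. In that case $C^{-1}\mathbf 1>0$, because $C^{-1}$ has no zero row. A splitting $C=M-N$ with $M$ monotone is *regular* if $N\ge0$, and *weak regular* if $M^{-1}N\ge0$.

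The comparison matrix $\langle C\rangle$ has diagonal entries $|C_{kk}|$ and off-diagonal entries $-|C_{kl}|$. If it is monotone, $C$ is an *H-matrix*. A splitting $C=M-N$ is *H-compatible* if $\langle C\rangle=\langle M\rangle-|N|$.

Given a vector $v>0$, we write $\|x\|=\max_k|x_k|/v_k$.

**Lemma 1.** *Suppose that there are $v>0$ and $\theta\in[0,1)$ such that*

$$\|F_i^{-1}(G_iy+N_iz)\|\le\theta\max\{\|y\|,\|z\|\}\qquad\text{for all } i \text{ and all } y,z\in\mathbb R^n. \tag{3.1}$$

*Then Method I converges.*

*Proof.* Subtracting $x^*$ from all inner and outer iterates, we may assume that $b=x^*=0$. By (3.1) and induction, the inner iterates satisfy $\|y^m\|\le\theta\|y^0\|$ for all $m\ge1$. Hence $\|x^{i,p}\|\le\theta\|x^{s_i(p)}\|$ for $i\in J(p)$. Put

$$c_p=\max\{\|x^p\|,\|x^{s_1(p)}\|,\dots,\|x^{s_\alpha(p)}\|\},\qquad w_{k,p}=\sum_{i\in J(p)}(E_i)_{kk}.$$

Row $k$ of (2.2) gives

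$$|x_k^{p+1}|/v_k\le\big(\theta w_{k,p}+1-w_{k,p}\big)\,c_p. \tag{3.2}$$

In particular $\|x^{p+1}\|\le c_p$, so (b) gives $\|x^p\|\le\|x^0\|$ for all $p$. Thus $c=\limsup_p\|x^p\|$ is finite, and $\limsup_pc_p\le c$ by (c).

Let $\mu$ be the smallest positive entry of the matrices $E_i$, and put $\kappa=1-(1-\theta)\mu<1$. Fix $k$. At each step, either $w_{k,p}=0$ and $x_k^{p+1}=x_k^p$, or $w_{k,p}\ge\mu$. Since some $(E_i)_{kk}$ is positive, (a) shows that there are infinitely many steps of the second kind. For large $p$, let $\tau$ be the last of them with $\tau<p$. Then $\tau\to\infty$ as $p\to\infty$, and by (3.2),

$$|x_k^p|/v_k=|x_k^{\tau+1}|/v_k\le\kappa c_\tau. \tag{3.3}$$

Taking the upper limit in $p$, and then the maximum over the finitely many $k$, we obtain $c\le\kappa c$. Hence $c=0$. ∎

The next lemma is needed only for H-matrices. Its proof is the usual argument for diagonally dominant matrices.

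**Lemma 2.** *If some $v>0$ satisfies $(\langle F_i\rangle-|G_i|-|N_i|)v>0$ for all $i$, then Method I converges.*

*Proof.* We have $\langle F_i\rangle v>0$, and we can choose $\theta\in[0,1)$ with $(|G_i|+|N_i|)v\le\theta\langle F_i\rangle v$ for all $i$. Let $F_iu=G_iy+N_iz$ and $d=\max\{\|y\|,\|z\|\}$. Choose $k$ with $|u_k|=\|u\|v_k$. Since $|u_l|\le\|u\|v_l$ for every $l$, the triangle inequality gives

$$\|u\|\,(\langle F_i\rangle v)_k\le|(F_iu)_k|\le d\,\big((|G_i|+|N_i|)v\big)_k\le\theta d\,(\langle F_i\rangle v)_k.$$

So $\|u\|\le\theta d$. This is (3.1), and Lemma 1 applies. ∎

## 4. Convergence of Method I

### 4.1 Monotone matrices

**Theorem 4.1.** *Let $A$ be monotone. If every splitting $A=M_i-N_i$ is regular and every splitting $M_i=F_i-G_i$ is weak regular, then Method I converges.*

*Proof.* The hypotheses give

$$F_i^{-1}\ge0,\qquad F_i^{-1}G_i\ge0,\qquad F_i^{-1}N_i\ge0. \tag{4.1}$$

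Let $v=A^{-1}\mathbf 1>0$. Since $F_i^{-1}\mathbf 1>0$, there is $\theta\in[0,1)$ with $v-F_i^{-1}\mathbf 1\le\theta v$ for all $i$. If $|y|,|z|\le dv$, then (4.1) and (2.1) yield

$$|F_i^{-1}(G_iy+N_iz)|\le d\,F_i^{-1}(G_i+N_i)v=d\,(v-F_i^{-1}\mathbf 1)\le\theta d\,v.$$

This is (3.1), and Lemma 1 applies. ∎

The same proof covers the method of [4], in which the subsystems are solved exactly.

**Theorem 4.2.** *Let $A$ be monotone and let every splitting $A=M_i-N_i$ be weak regular. Then the iteration (2.2) with $M_ix^{i,p}=N_ix^{s_i(p)}+b$ converges.*

*Proof.* This is Method I with $F_i=M_i$ and $G_i=0$. These matrices satisfy (4.1), which is the only sign information about the splittings used in the preceding proof. ∎

### 4.2 H-matrices

**Theorem 4.3.** *Let $A$ be an H-matrix. If all the splittings $A=M_i-N_i$ and $M_i=F_i-G_i$ are H-compatible, then Method I converges.*

*Proof.* Here $\langle F_i\rangle-|G_i|-|N_i|=\langle A\rangle$. Apply Lemma 2 with $v=\langle A\rangle^{-1}\mathbf 1$. ∎

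## 5. Convergence of Method II

**Theorem 5.1.** *Let $A$ be monotone, let every splitting $A=M_i-N_i$ be regular, and let $D_i,L_i,U_i\ge0$ for all $i$. Then Method II converges for $0\le r\le\omega$ and $0<\omega\le1$.*

*Proof.* In (2.4) we have $G_i\ge0$. Since $D_i^{-1}L_i$ is strictly lower triangular,

$$F_i^{-1}=\omega\sum_{j=0}^{n-1}(rD_i^{-1}L_i)^jD_i^{-1}\ge0.$$

The inner splittings are therefore weak regular, and Theorem 4.1 applies. ∎

**Theorem 5.2.** *Let $A$ be an H-matrix, and put $D=\operatorname{diag}(A)$ and $B=D-A$. Suppose that, for every $i$, the splitting $A=M_i-N_i$ is H-compatible, $D_i=D$, and $\langle M_i\rangle=|D_i|-|L_i|-|U_i|$. Then Method II converges for*

$$0\le r\le\omega,\qquad 0<\omega<\frac{2}{1+\rho(|D|^{-1}|B|)}, \tag{5.1}$$

*where $\rho$ denotes the spectral radius.*

*Proof.* The hypotheses give $|B|=|L_i|+|U_i|+|N_i|$. From (2.4) and $0\le r\le\omega$ we obtain

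$$\langle F_i\rangle-|G_i|-|N_i|\ge\lambda|D|-|B|,\qquad \lambda=\frac{1-|1-\omega|}{\omega}=\min\Big\{1,\frac2\omega-1\Big\}. \tag{5.2}$$

The matrix $\lambda|D|-|B|$ is the one called $\mathcal A(\omega)$ in [1].

Put $K=|D|^{-1}|B|\ge0$. The positive vector $u=\langle A\rangle^{-1}\mathbf 1$ satisfies $Ku<u$. So $K$ is a contraction in the maximum norm weighted by $u$, and $\rho(K)<1$. Together with (5.1), this gives $\rho(K)<\lambda$. Hence the series

$$v=\sum_{j\ge0}\lambda^{-j-1}K^j\mathbf 1$$

converges to a positive vector, and $(\lambda|D|-|B|)v=|D|\mathbf 1>0$. By (5.2), Lemma 2 applies. ∎

## 6. An Error Estimate and an Example

The theorems of [1] assert convergence only, and all of them have now been proved. Inequality (3.3) also yields an error estimate under the hypothesis of Lemma 1. Let $t\le q<t'$. Suppose that $s_i(p)\ge t$ for all $i$ and all $p\ge q$, and that every processor is active at some step in $[q,t')$. For $p\ge t'$ the index $\tau$ in (3.3) is then at least $q$, so

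$$\sup_{p\ge t'}\|x^p-x^*\|\le\kappa\,\sup_{p\ge t}\|x^p-x^*\|. \tag{6.1}$$

This takes the place of an intermediate estimate in [1, proof of Theorem 4.1, Parts II and III]. That estimate bounds the error at all $p\ge m_l$ by a constant times $\beta^l$, with $\beta<1$. There $m_{l+1}$ is the first time by which every processor has been active at a step $p$ with $\min_is_i(p)\ge m_l$. This definition does not prevent later steps from reading much older data, and the estimate as printed can fail under (a)–(c).

For example, take $n=\alpha=1$, $A=1$, $b=0$, $M_1=F_1=2$, $N_1=1$, $G_1=0$ and $x^0=1$, so that $x^{p+1}=x^{s_1(p)}/2$. Let $s_1(2^j)=j$ for $j\ge1$, and $s_1(p)=p$ otherwise. Then $m_0=1$, and $m_{l+1}\le m_l+2$ because odd steps have no delay. Thus $m_l\le2l+1$. On the other hand, $x^p\ge2^{-p}$ by induction, so for $l=2^{j-1}$,

$$x^{2l+1}=\tfrac12x^j\ge\frac1{4l}.$$

This is not $O(\beta^l)$ for any $\beta<1$. The example affects only that intermediate estimate. The five theorems hold as stated in [1].
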